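\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\title{Preconditioned primal-dual dynamics for saddle point problems: when do trajectories exist, and when are they unique?}
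\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-symmetric preconditioning of the Arrow-Hurwicz flow is a recent route to non-ergodic convergence rates. We determine when the resulting dynamics are well posed in Hilbert spaces, for nondegenerate block preconditioners with Lipschitz coefficients of fixed sign. Trajectories exist for all closed convex data if, and only if, the preconditioner is symmetric up to a positive row scaling or the coupling operator is compact. For a nonzero coupling between spaces of dimension at least six, they are always unique if, and only if, the first alternative holds. For antisymmetric preconditioners, we construct strongly convex functions with locally H\"older gradients, of any prescribed exponent below one, such that a generic initial point admits no solution, even for a short time. The same construction shows that, for a bounded coercive operator $M$, the inclusion $M\dot z+\partial\phi(z)\ni0$ is solvable for every closed convex $\phi$ exactly when $M-M^*$ is compact. Finally, for equal primal and dual weights, we compute the exact worst-case amplification of perturbations by the associated implicit algorithm. It can be factorial in the number of iterations.\\

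\textbf{Keywords:} Saddle point problem $\cdot$ Preconditioning $\cdot$ Differential inclusion $\cdot$ Well-posedness
\end{abstract}

\section*{Introduction}

Given real Hilbert spaces $\X$ and $\Y$, a bounded linear operator $A:\X\to\Y$, and proper closed convex functions $f$ on $\X$ and $g$ on $\Y$, we are concerned with the problem
\[
\min_{x\in\X}\max_{y\in\Y}\ f(x)+\inner{Ax}{y}-g(y),
\]
and with the associated {\it preconditioned primal-dual dynamics}
\begin{equation}\label{S}
\left\{\begin{array}{rcl}
\alpha(t)\dot x+\beta(t)A^*\dot y+\partial f(x)+A^*y&\ni&0\\
\gamma(t)A\dot x+\delta(t)\dot y+\partial g(y)-Ax&\ni&0.
\end{array}\right.
\end{equation}
With $z=(x,y)$ and $\phi(z)=f(x)+g(y)$, this is $M(t)\dot z+\partial\phi(z)+Kz\ni0$, where
\[
M=\begin{pmatrix}\alpha I&\beta A^*\\ \gamma A&\delta I\end{pmatrix}
\qquad\hbox{and}\qquad
K=\begin{pmatrix}0&A^*\\-A&0\end{pmatrix}.
\]

{\bf Preconditioning and non-ergodic rates.} The choice $M=I$ gives the Arrow-Hurwicz flow \cite{AHU}, and the algorithm of Chambolle and Pock \cite{CP} is an implicit Euler scheme for a symmetric $M$ \cite{HY}. The classical $\Oh(1/k)$ rate of this algorithm concerns averaged iterates. To obtain rates without averaging, Luo \cite{Luo} used a triangular $M$ for linearly constrained problems. Apidopoulos, Molinari, Peypouquet and Villa \cite{AMPV} then introduced the general system \eqref{S}. They proved non-ergodic rates along its solutions, for arbitrary closed convex $f$ and $g$, using {\it antisymmetric} preconditioners, for which $\gamma=-\beta$. Guo, Maul\'en and Peypouquet \cite{GMP} discretized these dynamics, and obtained algorithms with non-ergodic rates that tolerate computational errors.

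{\bf Existence and uniqueness.} A rate along trajectories presupposes that there are trajectories. If $M$ is constant, self-adjoint and coercive, a change of inner product reduces \eqref{S} to the theory of maximal monotone operators \cite{Brezis}. This reduction is lost for the non-symmetric preconditioners above. The inclusion can still be seen as a doubly nonlinear evolution equation. However, the classical results for those \cite{CV} obtain existence from a compactness assumption, and uniqueness from a self-adjointness assumption.

Two related phenomena are known. The Skorokhod problem with oblique reflection, driven by a suitable input, can have several solutions \cite{BEK}. Also, Peano's theorem fails in infinite dimension \cite{Yorke,Godunov}. The latter examples concern general continuous vector fields, whereas \eqref{S} is quite rigid. In the antisymmetric case, every implicit Euler step is uniquely solvable, and the usual energy estimates hold. We are not aware of an earlier example of non-existence for a convex subgradient flow with a bounded coercive linear preconditioner.

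{\bf Our contribution.} Under a nondegeneracy and sign condition on the coefficients (Assumption \ref{A}), we characterize the preconditioners and coupling operators for which \eqref{S} always has a solution. We also characterize uniqueness, when $A\neq0$ and both spaces have dimension at least six. Both the antisymmetric and the triangular preconditioners are ill posed, however small their off-diagonal coefficients. In the antisymmetric case, existence can fail for a dense $G_\delta$ set of initial points, with $f$ and $g$ strongly convex and continuously differentiable. On the other hand, a Lipschitz gradient for just one of the two functions restores existence and uniqueness. These results do not contradict the estimates in \cite{AMPV,GMP}. They show that the estimates of \cite{AMPV} may have no trajectory to apply to, and that the algorithm of \cite{GMP} may have no continuous-time limit in norm.

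Section \ref{s:main} states the results. Section \ref{s:proof} contains the main construction, and Section \ref{s:tri} adapts it to triangular preconditioners. Section \ref{s:class} proves the positive results and completes the classification. Section \ref{s:alg} returns to the algorithm.

\section{Dynamics and main results}\label{s:main}

\subsection{Three types of preconditioners}

Fix $T>0$. A {\it solution} on a subinterval of $[0,T]$ is an absolutely continuous function satisfying \eqref{S} almost everywhere. A {\it local solution} from $z_0$ is a solution on some $[0,\tau]$, $\tau>0$, with $z(0)=z_0$.

\begin{assumption}\label{A}
The functions $\alpha,\beta,\gamma,\delta$ are Lipschitz on $[0,T]$, with
\[
\alpha>0,\qquad\delta>0,\qquad\beta\gamma\norm{A}^2<\alpha\delta .
\]
Each of $\beta$ and $\gamma$ vanishes either identically or nowhere.
\end{assumption}

The third inequality makes the Schur complement $\alpha I-\frac{\beta\gamma}{\delta}A^*A$ coercive. It holds automatically if $\beta\gamma\le0$. We say that $M$ is
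\begin{itemize}
\item {\it symmetrizable} if $\beta\gamma>0$ or $\beta\equiv\gamma\equiv0$;
\item of {\it antisymmetric type} if $\beta\gamma<0$;
\item {\it triangular} if exactly one of $\beta$ and $\gamma$ vanishes.
\end{itemize}
In the first case, multiplying the second row of $M$ by a positive function makes $M$ self-adjoint.

\begin{remark}\label{r:swap}
Exchanging $x$ and $y$ turns \eqref{S} into a system of the same form, with operator $-A^*$ and coefficients $(\delta,-\gamma,-\beta,\alpha)$. The type of $M$ does not change.
\end{remark}

\subsection{Existence and uniqueness}

Our main result is the following classification.

\begin{theorem}\label{T:class}
Fix $A$ and coefficients satisfying Assumption \ref{A}.
\begin{itemize}
\item[i)] System \eqref{S} has a solution on $[0,T]$ for all proper closed convex $f,g$ and all initial points in $\dom\phi$ if, and only if, $M$ is symmetrizable or $A$ is compact. In every other case, there are strongly convex $f,g$ and a point of $\dom\partial\phi$ from which there is no local solution.
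\item[ii)] Suppose that $A\ne0$, and that $\X$ and $\Y$ have dimension at least six. Then, solutions are determined by their initial point for all proper closed convex $f,g$ if, and only if, $M$ is symmetrizable.
\end{itemize}
\end{theorem}

For the preconditioners of \cite{AMPV,GMP}, the failure is due neither to nondifferentiability nor to an exceptional initial point. Given $\theta\in(0,1)$, let $\F_\theta$ be the class of real-valued, strongly convex, Fr\'echet differentiable functions $f$ such that, for some $L$,
\[
\norm{\nabla f(x)-\nabla f(x')}\le L\big(\norm{x-x'}+\norm{x-x'}^\theta\big)\qquad\hbox{for all }x,x'.
\]
If $f,g\in\F_\theta$, then \eqref{S} is an ordinary differential equation whose right-hand side is continuous and has linear growth.

\begin{theorem}\label{T:generic}
Let the coefficients be Lipschitz on $[0,T]$, with $\alpha,\delta>0$ and $\beta\gamma<0$. Let $\theta\in(0,1)$.
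\begin{itemize}
\item[i)] There exist separable Hilbert spaces $\X,\Y$, an operator $A$ of norm one, and $f,g\in\F_\theta$, such that the initial points from which \eqref{S} has no local solution contain a dense $G_\delta$ subset of $\X\times\Y$.
\item[ii)] For $\X=\R^3$ and $\Y=\R$, there exist an operator $A$ of norm one, functions $f,g\in\F_\theta$, and a nonempty open set of initial points, from each of which \eqref{S} has more than one solution on $[0,T]$.
\end{itemize}
\end{theorem}

The restriction $\theta<1$ is sharp, as part b) below shows.

\begin{proposition}\label{P:positive}
Let Assumption \ref{A} hold, let $f,g$ be proper, closed and convex, and let $z_0\in\dom\phi$. Then \eqref{S} has a solution on $[0,T]$ from $z_0$ in each of the following cases:
\begin{itemize}
\item[a)] $M$ is symmetrizable;
\item[b)] one of $f$ and $g$ is differentiable with Lipschitz gradient;
\item[c)] $A$ maps every bounded set on which $f$ is bounded above to a relatively compact set.
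\end{itemize}
In cases a) and b), the solution is unique.
\end{proposition}

The construction also determines how far the generation theorem for subgradient flows extends beyond self-adjoint metrics.

\begin{theorem}\label{T:M}
Let $M$ be a bounded linear operator on a real Hilbert space $\mathcal Z$, with $\inner{Mz}{z}\ge c\norm{z}^2$ for some $c>0$. The problem
\[
M\dot z+\partial\phi(z)\ni0,\qquad z(0)=z_0,
\]
has a local solution for every proper closed convex $\phi$ and every $z_0\in\dom\phi$ if, and only if, $M-M^*$ is compact. If $\dim\mathcal Z\ge6$, it has at most one solution for all such data if, and only if, $M=M^*$.
\end{theorem}

\subsection{The role of the parameters}

\begin{example}
The choice $\alpha=\delta\equiv1$ and $\beta(t)=-\gamma(t)=\beta_0+t$, with $\beta_0>0$, is the continuous counterpart of the parameters giving the $\Oh(1/k)$ rate in \cite{GMP}. Theorem \ref{T:generic} applies to it. Trajectories exist for all $f$ and $g$ exactly when $A$ is compact.
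\end{example}

\begin{example}
For the problem $\min\{f(x):Ax=b\}$, the function $g$ is linear. By Proposition \ref{P:positive}, the triangular and the antisymmetric dynamics then have a unique solution, for every $f$ and every $A$. The same is true for composite problems in which $f$ has a Lipschitz gradient. This covers the three test problems in \cite{GMP}.
\end{example}

\section{Proof of Theorem \ref{T:generic}}\label{s:proof}

The idea is the following. One coordinate of $x$ serves as a clock, which switches small convex potentials on and off. Each potential projects the remaining coordinates $u$ onto a convex set. Many projections onto nearby subspaces take $u$ almost to $-u$, a device familiar from alternating projections \cite{Hundal}. This half turn displaces the dual variable. When the latter relaxes, it pushes $u$ {\it outwards}, because $\beta\gamma<0$. We can therefore amplify $u$ in a very short time. An infinite cascade of amplifications then forces the direction of $u$ to converge in norm at the initial time, while it tends weakly to zero. This final contradiction is in the spirit of \cite{Yorke,Godunov}.

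In Sections \ref{s:proof} and \ref{s:tri}, we fix $\theta\in(0,1)$ and $\sigma>0$, and $H$ is either $\R$ or $\ell^2$. We write $E=H\times H$ and $u=(u^1,u^2)$, and we identify $H$ with $H\times\{0\}\subset E$. Real $2\times2$ matrices act on $E$ in the natural way. The projection onto a closed convex set $C$ is denoted by $P_C$.

\subsection{Pulses}

Fix a smooth $\chi_0\ge0$, supported in $[0,1]$, with integral one. A {\it pulse} consists of a nonempty closed convex {\it target} $C\subset E$, an interval $[s_0,s_0+d]\subset[-\frac14,\frac14]$ of {\it length} $d$, an {\it impulse} $J>0$, and a {\it width} $\varepsilon\in(0,1]$. To these we associate
\[
\chi(s)=\frac Jd\,\chi_0\Big(\frac{s-s_0}{d}\Big),\qquad
\Psi(u)=\int_0^{\dist(u,C)}\psi(\tau)\,d\tau,\qquad
\psi(\tau)=\min\Big\{\frac\tau\varepsilon,\,1,\,(2-\tau)_+\Big\}.
\]
When $\dist(u,C)\le1$, the gradient $\nabla\Psi(u)$ coincides with
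\[
\Theta_C(u):=\frac{u-P_Cu}{\max\{\varepsilon,\norm{u-P_Cu}\}}.
\]

\begin{lemma}\label{L:convex}
There is an absolute constant $c_0>0$ with the following property. If countably many pulses, with non-overlapping intervals, satisfy
\begin{equation}\label{E:small}
\sum_iJ_i\big(d_i^{-3}+d_i^{-1}\varepsilon_i^{-\theta}\big)\le c_0,
\end{equation}
then the function defined on $\R\times E$ by
\begin{equation}\label{E:f}
f(s,u)=\frac12(s-1)^2+\frac12\norm u^2+\sum_i\chi_i(s)\Psi_i(u)
\end{equation}
belongs to $\F_\theta$, and $\frac12\le-\partial_sf(s,u)\le\frac32$ whenever $|s|\le\frac14$.
\end{lemma}

\begin{proof}
Consider one pulse. We have $0\le\Psi\le2$ and $\norm{\nabla\Psi}\le1$. The map $\nabla\Psi$ is the composition of $I-P_C$ with $e\mapsto\psi(\norm e)e/\norm e$. It is therefore $1/\varepsilon$-Lipschitz, and so $\theta$-H\"older with constant $2\varepsilon^{-\theta}$. Since $\psi(\tau)+\tau$ is nonnegative and nondecreasing, $\Psi+\frac12\dist(\cdot,C)^2$ is convex. The function $\frac12\norm\cdot^2-\frac12\dist(\cdot,C)^2$ is also convex. Hence $\Psi+\frac12\norm\cdot^2$ is convex.

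Let $b$ be the largest of the uniform norms of $\chi,\chi',\chi''$. It is at most an absolute multiple of $Jd^{-3}$. Denote by $D_h$ the remainder in the first order expansion of a function $h$, for an increment $(\Delta s,\Delta u)$ at $(s,u)$. Then
\[
D_{\chi\Psi}=\chi(s)D_\Psi+\Psi(u)D_\chi+\Delta\chi\,\Delta\Psi\ge-2b\big(|\Delta s|^2+\norm{\Delta u}^2\big).
\]
Choose $c_0$ so that \eqref{E:small} implies $\sum b_i\le\frac18$. The series in \eqref{E:f} then converges uniformly with its gradient, $f$ is $\frac12$-strongly convex, and $|\sum\chi_i'\Psi_i|\le\frac14$. The last bound gives the claim about $\partial_sf$. Finally, the increment of $\nabla(\chi\Psi)$ has norm at most $3b(|\Delta s|+\norm{\Delta u})+2\norm\chi_\infty\varepsilon^{-\theta}\norm{\Delta u}^\theta$, and these bounds are summable by \eqref{E:small}.
\end{proof}

The operator $A$ will not involve $s$, so that $\alpha\dot s=-\partial_sf$. Thus $s$ increases through $[-\frac14,\frac14]$, and it crosses an interval of length $d$ in a time comparable to $d$. We call $s$ the {\it clock}. Over the time it takes to cross a pulse, the function $k(t)=\chi(s(t))/\alpha(t)$ satisfies
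\begin{equation}\label{E:impulse}
\frac23J\le\int k(t)\,dt\le2J .
\end{equation}
The next lemma says that a strong enough pulse acts as a projection, even under perturbations.

\begin{lemma}\label{L:sweep}
Let $C$ be a nonempty closed convex subset of a Hilbert space. Let $u$ and $k\ge0$ be continuous on $[t_1,t_2]$, with
\[
u(t)=u(t_1)-\int_{t_1}^tk\,\Theta_C(u)+e(t),\qquad\norm{e(t)}\le\eta .
\]
If $I:=\int_{t_1}^{t_2}k\ge\dist(u(t_1),C)$, then $\norm{u(t_2)-P_Cu(t_1)}\le\varepsilon+\eta+2\sqrt{I\eta}$.
\end{lemma}

\begin{proof}
Let $\bar u$ solve the same equation with $e=0$. It moves along the segment from $u(t_1)$ to $P_Cu(t_1)$, at speed $k$ until it is within $\varepsilon$ of the endpoint. So $\norm{\bar u(t_2)-P_Cu(t_1)}\le\varepsilon$. The map $\Theta_C$ is the gradient of a convex function, and $\norm{\Theta_C}\le1$. Consequently,
\[
\frac12\frac d{dt}\norm{u-e-\bar u}^2=-k\inner{\Theta_C(u)-\Theta_C(\bar u)}{u-\bar u-e}\le2k\eta,
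\]
and it suffices to integrate.
\end{proof}

\subsection{The functions $f$ and $g$}

Set $\nu=(1-\theta)/100$ and $\vartheta=1-13\nu\in(\theta,1)$. Let
\begin{equation}\label{E:model}
\X=\R\times E,\qquad\Y=H,\qquad A(s,u)=\sigma u^1,\qquad g(v)=\frac12\norm v^2+\frac{\norm v^{1+\vartheta}}{1+\vartheta}.
\end{equation}
Then $g\in\F_\theta$. The function $f$ will have the form \eqref{E:f}. Before choosing its pulses, we record some estimates whose constants do not depend on them. Write
\[
w=(u,v),\quad\xi=\sum_i\chi_i(s)\nabla\Psi_i(u),\quad p=-\frac{\sigma\beta}\alpha,\quad q=-\frac{\sigma\gamma}\delta,\quad\kappa=-pq,\quad\Gamma=\diag(1+\kappa,1).
\]
The hypothesis $\beta\gamma<0$ means that $\kappa>0$. Apart from the clock equation, \eqref{S} reads
\[
\dot u-p\dot v=-\xi/\alpha+\Oh(\norm w),\qquad
\dot v-q\dot u^1=-\norm v^{\vartheta-1}v/\delta+\Oh(\norm w).
\]
Using that $p$ and $q$ are Lipschitz, and substituting each equation into the other, we obtain, almost everywhere and for some $c>0$,
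\begin{align}
\tfrac d{dt}(u-pv)&=-\xi/\alpha+\Oh(\norm w),\label{E:a}\\
\tfrac d{dt}\norm v&\le-c\norm v^\vartheta+\Oh(\norm\xi+\norm w),\label{E:b}\\
\tfrac d{dt}(v-qu^1)&=\Oh(\norm w+\norm v^\vartheta),\label{E:c}\\
\dot u&=-\Gamma^{-1}\xi/\alpha+\Oh(\norm w+\norm v^\vartheta).\label{E:d}
\end{align}
Apply Gr\"onwall's inequality to $\norm{u-pv}+\norm v$, using \eqref{E:a}, \eqref{E:b} and \eqref{E:impulse}. This gives a constant $C_1$, depending only on $\sigma$, $T$ and the coefficients, such that
\begin{equation}\label{E:apriori}
\norm{w(t)}\le C_1\Big(\norm{w(t_0)}+\sum\{J_i:\hbox{pulse $i$ is met during }[t_0,t]\}\Big).
\end{equation}

{\bf Constants.} Let $c_1=1/(3+3\max|p|)$, and choose $R>1$ with
\begin{equation}\label{E:R}
\frac{3C_1}{\sqrt R-1}\le c_1 .
\end{equation}
For an integer $m$ and $0\le j\le m$, let
\[
L_j=\big\{\big(h\cos\tfrac{j\pi}m,\,h\sin\tfrac{j\pi}m\big):h\in H\big\},
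\]
so that $L_0=L_m=H$. For a fixed value of $\kappa$, let $Q_j$ be the orthogonal projection onto $L_j$ for the inner product $\inner{\Gamma\cdot}\cdot$. In this inner product, the angle between two consecutive directions $(\cos\frac{j\pi}m,\sin\frac{j\pi}m)$ is $\Oh(1/m)$. Hence
\begin{equation}\label{E:turn}
Q_m\cdots Q_1h=-\lambda h\qquad(h\in H),
\end{equation}
where $\lambda=1-\Oh(1/m)$ is the product of the cosines of these angles. Fix $m$ such that $\lambda(1+\kappa)\ge1$ for every value that $\kappa$ takes on $[0,T]$. Then fix an even $\ell$ with $(1+\min\kappa)^\ell\ge4R$.

For $n\ge n_0$, put $r_n=R^{-n}$ and $\rho_n=r_n^\nu$. We omit the index $n$ when there is no risk of confusion. From now on, the constants in $\Oh(\cdot)$ may depend on $R,m,\ell$, but not on $n$, $n_0$ or the solution. The integer $n_0$ is chosen last, as large as needed.

{\bf Targets.} If $H=\R$, let $B_n=[-1,1]$. If $H=\ell^2$, with canonical basis $(e_j)$, let
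\[
H_n=\overline{\operatorname{span}}\{e_j:j>n\}\qquad\hbox{and}\qquad B_n=\{n^{-2}e_n+h:h\in H_n,\ \norm h\le1\}.
\]

{\bf Schedule.} The following blocks of {\it level} $n$ occupy consecutive intervals of the clock. All their pulses have width $r\rho^4$.
\begin{itemize}
\item A {\it pause} is an interval of length $2\rho^6$ without pulses.
\item A {\it reset} to $C$ is a pause, followed by a pulse with target $C$, length $\rho^6$ and impulse $r\rho^{-2}$.
\item A {\it half turn} consists of $m$ pulses with targets $L_1,\dots,L_m$, each with length $\rho^{19}$ and impulse $r\rho^{-1}$, followed by a pause.
\item {\it Stage} $n$ is a reset to $r_nB_n$, followed by $\ell$ half turns.
\end{itemize}
To the right of $s=0$ we place, without gaps, the stages $\dots,n_0+2,n_0+1,n_0$. To the left of $s=0$ we place, without gaps, resets to $\{0\}$ of levels $n_0,n_0+1,\dots$ Both sequences accumulate at $s=0$. Notice that the clock meets stage $n+1$ {\it before} stage $n$.

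The blocks of level $n$ have total length $\Oh(\rho^6)$. Since $r\le r^{1-\theta}=\rho^{100}$, they contribute $\Oh(r\rho^{-58}+r^{1-\theta}\rho^{-24})=\Oh(\rho^{42})$ to the sum in \eqref{E:small}. For large $n_0$, the schedule therefore fits in $[-\frac14,\frac14]$, and Lemma \ref{L:convex} gives $f\in\F_\theta$.

\subsection{The effect of one stage}

We say that $w$ is {\it $n$-small} if $\norm w\le c_1r_n\rho_n^{-2}$.

\begin{lemma}\label{L:reset}
Consider one of the resets of level $n$, with target $C$. Suppose that $w(t_0)$ is $n$-small at a time $t_0$ when the clock lies in the first half of its pause, and let $\bar u=(u-pv)(t_0)$. Then, at the end of the reset, $w=(P_C\bar u,0)+\Oh(r\rho)$.
\end{lemma}

\begin{proof}
By \eqref{E:apriori}, $w=\Oh(r\rho^{-2})$ throughout the reset. Also, $\xi=\Oh(r\rho^{-8})$ and $(r\rho^4)^\vartheta\ge r\rho^{-9}$. Hence \eqref{E:b} gives
\[
\tfrac d{dt}\norm v\le-\tfrac c2\,r\rho^{-9}\qquad\hbox{whenever}\qquad\norm v\ge r\rho^4 .
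\]
The rest of the pause lasts a time comparable to $\rho^6$, and $r\rho^{-2}=o(r\rho^{-3})$. Thus $\norm v\le r\rho^4$ at the end of the pause, and this bound persists during the pulse. By \eqref{E:a}, $u-pv$ varies by $\Oh(r\rho^4)$ during the pause. So the effect of the pause is
\begin{equation}\label{E:pause}
(u,v)\ \longmapsto\ (u-pv,0)+\Oh(r\rho^4).
\end{equation}
We have $\norm{\bar u}\le\frac13r\rho^{-2}$, and the points of $C$ have norm at most $2r$. Therefore $\dist(u,C)\le\frac23r\rho^{-2}$ when the pulse begins. During the pulse, $\dist(u,C)\le1$, so that $\xi/\alpha=k\Theta_C(u)$. Integrating \eqref{E:a}, and using \eqref{E:impulse} and the bound on $v$, we see that Lemma \ref{L:sweep} applies with $\eta=\Oh(r\rho^4)$ and $I\le2r\rho^{-2}$. Its error is $\Oh(r\rho)$.
\end{proof}

\begin{lemma}\label{L:amplify}
Suppose that $w$ is $n$-small at the beginning of stage $n$, and define $a_n\in B_n$ by
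\begin{equation}\label{E:an}
r_na_n=P_{r_nB_n}(u-pv)
\end{equation}
at that time. Then, at the end of the stage, $w=(\Lambda_nr_na_n,0)+\Oh(r_n\rho_n)$, where $\Lambda_n\ge4R$ and $\Lambda_n=\Oh(1)$.
\end{lemma}

\begin{proof}
By \eqref{E:apriori}, we have $w=\Oh(r\rho^{-2})$, and so $\norm v^\vartheta=\Oh(r\rho^{-15})$, throughout the stage. In particular, \eqref{E:pause} holds for each of its pauses. The coefficients $p,q,\kappa,\Gamma$ vary by $\Oh(\rho^6)$ during the stage. Below, we freeze them at their initial values, and include the difference in the error terms.

Consider the pulse with target $L_j$. Suppose that $u(t_1)=\Oh(r)$ at the time $t_1$ when it begins. Let $\mathbf n=(-\sin\frac{j\pi}m,\cos\frac{j\pi}m)$ and $\zeta=\mathbf n_1u^1+\mathbf n_2u^2\in H$, and write $\mathbf n\otimes h=(\mathbf n_1h,\mathbf n_2h)$. Then $L_j=\{\zeta=0\}$ and $\Theta_{L_j}(u)=\mathbf n\otimes\Theta_{\{0\}}(\zeta)$. The pulse lasts $\Oh(\rho^{19})$, so \eqref{E:d} gives
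\begin{equation}\label{E:fast}
u(t)=u(t_1)-(\Gamma^{-1}\mathbf n)\otimes\int_{t_1}^tk\,\Theta_{\{0\}}(\zeta)+\Oh(r\rho^4).
\end{equation}
Thus $\zeta$ satisfies the equation of Lemma \ref{L:sweep}, with target $\{0\}$ and with $k$ multiplied by $\inner{\mathbf n}{\Gamma^{-1}\mathbf n}\in[(1+\kappa)^{-1},1]$. Since $\zeta(t_1)=\Oh(r)$ and the impulse is $r\rho^{-1}$, we get $\zeta=\Oh(r\rho)$ at the end of the pulse. Now, $(\Gamma^{-1}\mathbf n)\otimes H$ is the $\Gamma$-orthogonal complement of $L_j$. By \eqref{E:fast}, the pulse therefore maps $u$ to $Q_ju+\Oh(r\rho)$.

Suppose that a half turn begins at $w=(h,0)+\Oh(r\rho)$, with $h\in H$ and $h=\Oh(r)$. After its $m$ pulses, $u=-\lambda h+\Oh(r\rho)$, by \eqref{E:turn}. Meanwhile, $v-qu^1$ has varied by $\Oh(r\rho^4)$, by \eqref{E:c}. Hence $v=-q(1+\lambda)h+\Oh(r\rho)$. By \eqref{E:pause}, the half turn ends at
\[
w=\big(-[\lambda+\kappa(1+\lambda)]\,h,\ 0\big)+\Oh(r\rho).
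\]
The factor in brackets is at least $1+\kappa$, by the choice of $m$. By Lemma \ref{L:reset}, the first half turn begins with $h=ra_n$. The result follows, with $\Lambda_n=[\lambda+\kappa(1+\lambda)]^\ell$.
\end{proof}

\subsection{The cascade}

\begin{proposition}\label{P:origin}
Let $t_*\in[0,T)$, and consider \eqref{S} with the data above and $z(t_*)=0$. If $H=\ell^2$, there is no solution on any interval $[t_*,t_*+\tau]$ with $\tau>0$. If $H=\R$, there are at least two solutions on $[t_*,T]$.
\end{proposition}

\begin{proof}
Any solution crosses all the stages of large enough index. For large $n_0$, the number $r_j$ and the impulses of stage $j$ add up to at most $3r_j^{1-2\nu}$. By \eqref{E:apriori} and \eqref{E:R}, at the beginning of stage $n$ we have
\begin{equation}\label{E:entry}
\norm w\le3C_1\sum_{j>n}r_j^{1-2\nu}\le c_1r_n^{1-2\nu}.
\end{equation}
So Lemma \ref{L:amplify} applies to every stage that is crossed. Since $r_n=Rr_{n+1}$ and projections are nonexpansive, the vectors in \eqref{E:an} satisfy
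\begin{equation}\label{E:rec}
a_n\in B_n,\qquad a_n=P_{B_n}(\Lambda_n'a_{n+1})+\Oh(\rho_n),\qquad\Lambda_n'\ge4 .
\end{equation}

Let $H=\ell^2$. Then $\norm{a_n}\ge n^{-2}$, and we may define $\hat a_n=a_n/\norm{a_n}$. As $a_{n+1}\in H_n$, relation \eqref{E:rec} becomes
\begin{equation}\label{E:rec2}
a_n=n^{-2}e_n+\min\{\Lambda_n'\norm{a_{n+1}},1\}\,\hat a_{n+1}+\Oh(\rho_n).
\end{equation}
The sequence $(\rho_n)$ decays geometrically. For large $n$, it follows that $\norm{a_n}\ge\min\{2\norm{a_{n+1}},\frac12\}$. Iterating, we get $\norm{a_n}\ge\min\{2^j(n+j)^{-2},\frac12\}$ for every $j$, and so $\norm{a_n}\ge\frac12$. Now \eqref{E:rec2} gives $a_n=\hat a_{n+1}+\Oh(n^{-2})$, whence
\[
\norm{\hat a_n-\hat a_{n+1}}=\Oh(n^{-2}).
\]
Thus $(\hat a_n)$ converges in norm to a unit vector. But $\hat a_n\in H_{n-1}$, so it converges weakly to zero. This is a contradiction.

Let $H=\R$. Every target contains $0$, so there is a solution with $w\equiv0$. For each $N\ge n_0$, Peano's theorem and the linear growth of the vector field provide a solution on $[t_*,T]$ that starts with $w=(r_N,0)$, and with the clock at the beginning of stage $N$. Here $w$ is initially $N$-small, and $a_N=1$. Estimate \eqref{E:entry} holds for $n<N$, and \eqref{E:rec} gives $a_n\ge\frac12$ by descending induction. Fix $n$ so large that all these solutions, with $N\ge n$, complete stage $n$ before time $T$. By Lemma \ref{L:reset}, each of them satisfies $\max_t\norm{u(t)}\ge r_n/4$. By the Arzel\`a-Ascoli theorem, a subsequence converges uniformly as $N\to\infty$. The limit is a solution with $z(t_*)=0$ and $w\not\equiv0$.
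\end{proof}

We can now conclude.

\begin{proof}[Proof of Theorem \ref{T:generic}]
Take $\sigma=1$. For $n\ge n_0$, consider the reset of level $n$ to the left of $s=0$. Let $U_n$ be the open set of points $(s,w)$ such that $s$ lies in the interior of the first half of its pause, and $\norm w<c_1r_n\rho_n^{-2}$.

By Lemma \ref{L:reset}, a solution starting in $U_n$ finishes this reset with $w=\Oh(r_n\rho_n)$, which is $(n+1)$-small. By induction and continuity, $w=0$ when the clock reaches $0$. Consequently, there are times $\tau_n=\Oh(\rho_n^6)$ such that every solution on $[0,\tau_n]$ starting in $U_n$ passes through the origin strictly before $\tau_n$. For $H=\R$, Peano's theorem and Proposition \ref{P:origin} now give ii).

For $H=\ell^2$, Proposition \ref{P:origin} shows that no solution starting in $U_n$ is defined on $[0,\tau_n]$. Form the Hilbert sums of countably many copies of $\X$ and of $\Y$, let $A$ act on each copy, and set
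\[
\tilde f(x)=\sum_{k\ge1}4^{-k}f(2^kx_k),\qquad\tilde g(y)=\sum_{k\ge1}4^{-k}g(2^ky_k).
\]
These functions are finite and strongly convex, and $\nabla\tilde f(x)=\big(2^{-k}\nabla f(2^kx_k)\big)_k$. By H\"older's inequality,
\begin{align*}
\|\nabla\tilde f(x)-\nabla\tilde f(x')\|^2&\le2L^2\sum_k\Big(\norm{x_k-x_k'}^2+4^{-k(1-\theta)}\norm{x_k-x_k'}^{2\theta}\Big)\\
&\le2L^2\big(\norm{x-x'}^2+\norm{x-x'}^{2\theta}\big).
\end{align*}
So $\tilde f\in\F_\theta$, and likewise $\tilde g\in\F_\theta$. If $z$ solves the system for $\tilde f,\tilde g$, then each $2^kz_k$ solves the system for $f,g$. Hence no solution starting in
\[
V_n=\{z:2^kz_k\in U_n\hbox{ for some }k\}
\]
is defined on $[0,\tau_n]$. The set $V_n$ is open. It is also dense: given $z$ and a point $z'\in U_n$, replace $z_k$ by $2^{-k}z'$, with $k$ large. By Baire's theorem, $\bigcap_nV_n$ is a dense $G_\delta$ set. Since $\tau_n\to0$, none of its points admits a local solution.
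\end{proof}

\begin{remark}\label{r:noK}
The terms $A^*y$ and $-Ax$ of \eqref{S} have entered this section only through the errors $\Oh(\norm w)$. All of its conclusions remain true if these terms are deleted.
\end{remark}

\section{The triangular case}\label{s:tri}

If $\beta\equiv0$, the relaxation of $v$ no longer pushes $u$. Instead, we use many half turns of both variables to make $v$ much larger than $u$. The term $A^*y$ then amplifies $u$.

\begin{proposition}\label{P:tri}
Let the coefficients satisfy Assumption \ref{A}, with $\beta\equiv0$ and $\gamma\ne0$. Let
\begin{equation}\label{E:model2}
\X=\Y=\R\times E\qquad\hbox{and}\qquad A(s,u)=(0,\sigma u^1).
\end{equation}
There are $f,g\in\F_\theta$ such that, from the origin, \eqref{S} has no local solution if $H=\ell^2$, and at least two solutions on $[0,T]$ if $H=\R$.
\end{proposition}

\begin{proof}
Write $x=(s,u)$, $y=(s',v)$ and $w=(u,v)$. Both $f$ and $g$ will have the form \eqref{E:f}, with clocks $s$ and $s'$. Let $\xi$ and $\xi'$ be the forces exerted by their pulses. With $q=-\sigma\gamma/\delta\ne0$, we have
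\begin{equation}\label{E:tri}
\alpha\dot u=-\xi-u-\sigma v^1,\qquad\tfrac d{dt}(v-qu^1)=-\xi'/\delta+\Oh(\norm w).
\end{equation}
Hence \eqref{E:apriori} holds, counting the pulses of both functions. Put $c_1=1/(3+3\max|q|)$, choose $R$ by \eqref{E:R}, and define $r_n$, $\rho_n$ and $B_n$ as before.

{\bf Schedule.} We now describe the stages in terms of the time $t$. They are placed without gaps, in decreasing order of $n$, and accumulate at $t=0$. In stage $n$, let $m=\lceil\rho^{-2}\rceil$. Let $\ell\in[b/\rho,\,b/\rho+2]$ be an integer with $(-1)^\ell q>0$, where $b$ is a large constant, chosen after $R$ and before $n_0$. The stage consists of:
\begin{enumerate}
\item a pulse of $f$ with target $rB_n$, and then a pulse of $g$ with target $\{0\}$, each with impulse $r\rho^{-6}$;
\item $\ell$ rounds, each made of $m$ pulses of $f$ with targets $L_1,\dots,L_m$, and then $m$ pulses of $g$ with the same targets, all with impulse $r\rho^{-2}$;
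\item a time interval $W$ of duration $\rho$, without pulses.
\end{enumerate}
Each pulse has width $r\rho^7$, and is assigned its own time slot of duration $\rho^{26}$. Let $\bar s$ and $\bar s'$ be the unperturbed clocks, which solve $\alpha\dot{\bar s}=1-\bar s$ and $\delta\dot{\bar s}'=1-\bar s'$ from $0$. The interval of a pulse is the image of the middle third of its slot under the corresponding unperturbed clock.

The stage has $\Oh(\rho^{-3})$ pulses. Their impulses and the number $r$ add up to at most $3r\rho^{-6}$. The stage therefore contributes $\Oh(r\rho^{-84}+r^{1-\theta}\rho^{-39})=\Oh(\rho^{16})$ to \eqref{E:small}, and $f,g\in\F_\theta$ for large $n_0$.

{\bf Synchronization.} We have $\frac d{dt}|s-\bar s|\le\frac2\alpha\sum_i|\chi_i'(s)|$ and $\alpha\dot s\ge\frac12$. As long as $s$ has not gone beyond the pulses of stage $n$, it follows that
\[
|s-\bar s|\le4\sum_{\text{stages }j\ge n}\ \sum_{i\text{ in stage }j}\int_\R|\chi_i'|=\Oh(r\rho^{-32})=o(\rho^{26}).
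\]
The same holds for $s'$. So every pulse is crossed entirely within its own slot.

{\bf One stage.} As in \eqref{E:entry}, $\norm w\le c_1r\rho^{-6}$ at the beginning of stage $n$, and $w=\Oh(r\rho^{-6})$ throughout it. Freeze $q$ at the beginning of the stage. It varies by $\Oh(\rho^{23})$ during parts 1 and 2. Apply Lemma \ref{L:sweep} to \eqref{E:tri}, with $\eta=\Oh(r\rho^{20})$. Up to an error $\Oh(r\rho^7)$, a slot with target $C$ acts by
\begin{equation}\label{E:ops}
(u,v)\mapsto\big(P_Cu,\ v+q(P_Cu-u)^1\big)\qquad\hbox{or}\qquad(u,v)\mapsto(u,P_Cv),
\end{equation}
according to whether it belongs to $f$ or to $g$. This requires the initial distance to the target to be at most two thirds of the impulse.

In part 1, this condition holds by the choice of $c_1$. Part 1 therefore ends at $w=(ra_n,0)+\Oh(r\rho^7)$, with $a_n$ given by \eqref{E:an} and $p=0$.

In part 2, the maps \eqref{E:ops} are linear. None of them increases $\norm u$, and each increases $\norm v$ by at most $|q|\norm u$. A product of $j$ of them thus has norm $\Oh(j)$, and the accumulated error is $\Oh(\rho^{-3}\cdot\rho^{-3}\cdot r\rho^7)=\Oh(r\rho)$. With $\lambda=\cos^m(\pi/m)=1-\Oh(\rho^2)$, an exact round acts on $H\times H$ by
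\[
(h,h')\longmapsto-\lambda\big(h,\ h'-q(1+\lambda)h\big).
\]
The exact states are $\Oh(\ell r)=\Oh(r/\rho)$. This also holds within a round, since the first map in \eqref{E:ops} preserves $v-qu^1$. By induction on the slots, the impulse $r\rho^{-2}$ is always sufficient. Hence part 2 ends at
\[
w=(-\lambda)^\ell\big(ra_n,\ -\ell q(1+\lambda)ra_n\big)+\Oh(r\rho).
\]

During $W$, we have $\dot w=\Oh(\norm w)$, so $w$ varies by $\Oh(r)$. Integrating the first equation in \eqref{E:tri}, we find that the stage ends with $u=\Lambda_nra_n+\Oh(r\rho)$, where
\[
\Lambda_n=(-\lambda)^\ell\Big(1+\sigma\ell q(1+\lambda)\int_W\frac{dt}\alpha\Big).
\]
Here $\lambda^\ell=1-\Oh(\rho)$, $\ell\rho\ge b$ and $(-1)^\ell q>0$. So $\Lambda_n\ge4R$ if $b$ is large enough.

We have recovered \eqref{E:rec}, which is impossible for $H=\ell^2$. For $H=\R$, we repeat the limit argument of Proposition \ref{P:origin}. The $N$-th solution now starts at the initial time of stage $N$, with $w=(r_N,0)$ and the clocks equal to $\bar s$ and $\bar s'$. It is extended by a constant to earlier times.
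\end{proof}

\section{Completing the classification}\label{s:class}

\subsection{Proof of Proposition \ref{P:positive}}

We use the classical Moreau-Yosida method \cite{Brezis}. Let $\omega=|\beta/\gamma|$ if $\beta\gamma\ne0$. Otherwise, let $\omega$ be a positive constant, which is small if $\beta\equiv0$ and large if $\beta\ne0$. With $D=\diag(I,\omega I)$, we have
\[
DM=S+bK,\qquad S=\begin{pmatrix}\alpha I&aA^*\\aA&\omega\delta I\end{pmatrix},\qquad a=\frac{\beta+\omega\gamma}2,\qquad b=\frac{\beta-\omega\gamma}2 .
\]
In every case $a^2\norm A^2<\omega\alpha\delta$. So $S$ is self-adjoint, uniformly coercive and Lipschitz in time, and $M$ has a uniformly bounded inverse. If $M$ is symmetrizable, then $b\equiv0$. Below, $c$ and $C$ denote positive constants.

For $\mu\in(0,1]$, let $f_\mu$ and $g_\mu$ be the Moreau envelopes. Let $z_\mu=(x_\mu,y_\mu)$ solve the Lipschitz equation
\[
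M\dot z_\mu+\zeta_\mu+Kz_\mu=0,\qquad\zeta_\mu=\big(\nabla f_\mu(x_\mu),\nabla g_\mu(y_\mu)\big),\qquad z_\mu(0)=z_0 .
\]
The envelopes have affine minorants independent of $\mu$. For large $C'$, the energy
\[
\mathcal E=f_\mu(x_\mu)+\omega g_\mu(y_\mu)+C'(1+\norm{z_\mu}^2)
\]
thus dominates a fixed positive multiple of $|f_\mu(x_\mu)|+|g_\mu(y_\mu)|+\norm{z_\mu}^2$. Testing the equation with $D\dot z_\mu$ gives $\dot{\mathcal E}+c\norm{\dot z_\mu}^2\le C\mathcal E$. Moreover, $\mathcal E(0)$ is bounded, since $z_0\in\dom\phi$. Consequently, $z_\mu$ and $f_\mu(x_\mu)$ are uniformly bounded, while $\dot z_\mu$ and $\zeta_\mu$ are bounded in $L^2(0,T)$.

Let $d=(d_x,d_y)=z_\mu-z_{\mu'}$. Recall that $\zeta_\mu\in\partial\phi(z_\mu-\mu\zeta_\mu)$. The monotonicity of $\partial f$ and of $\partial g$ gives
\[
\inner{D(\zeta_\mu-\zeta_{\mu'})}{d}\ge-C(\mu+\mu')\big(\norm{\zeta_\mu}^2+\norm{\zeta_{\mu'}}^2\big).
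\]
Differentiating $\inner{Sd}d$ and integrating, we obtain
\begin{equation}\label{E:cauchy}
\norm{d(t)}^2\le C\int_0^t\norm d^2+C(\mu+\mu')+C\left|\int_0^tb\,\big\langle K\dot d,d\big\rangle\right|.
\end{equation}

In case a), the last term vanishes. By Gr\"onwall's inequality, $z_\mu$ converges uniformly as $\mu\to0$.

In case c), write $\langle K\dot d,d\rangle=\langle\dot d_y,Ad_x\rangle-\langle A\dot d_x,d_y\rangle$, and integrate the second term by parts. The last term of \eqref{E:cauchy} is then at most $C\max_t\norm{Ad_x(t)}$. By the bound on $f_\mu(x_\mu)$, the points $\prox_{\mu f}(x_\mu(t))$ lie within $\Oh(\sqrt\mu)$ of $x_\mu(t)$, in a fixed bounded set on which $f$ is bounded above. By the Arzel\`a-Ascoli theorem, $Ax_\mu$ converges uniformly along some sequence $\mu\to0$. By \eqref{E:cauchy}, so does $z_\mu$.

In case b), Remark \ref{r:swap} lets us assume that $\nabla g$ is Lipschitz. We keep $g$ in place of $g_\mu$, which does not affect the energy bounds. With $S_0=\alpha I-\frac{\beta\gamma}\delta A^*A$, the system shows that
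\[
S_0\dot x_\mu+\nabla f_\mu(x_\mu)\qquad\hbox{and}\qquad\tfrac d{dt}(\delta y_\mu+\gamma Ax_\mu)
\]
are Lipschitz functions of $z_\mu$, uniformly in $t$, and these functions do not depend on $\mu$. The quadratic form $\inner{S_0d_x}{d_x}+\norm{\delta d_y+\gamma Ad_x}^2$ is equivalent to $\norm d^2$. Differentiating it gives \eqref{E:cauchy} without its last term. Again, $z_\mu$ converges uniformly.

In all three cases, we may assume that $\dot z_\mu$ and $\zeta_\mu$ converge weakly in $L^2$. The maximal monotone operator induced by $\partial\phi$ on $L^2$ has a strongly-weakly closed graph, so the limit solves \eqref{S}. In cases a) and b), the same computations apply to the difference of two solutions, with $\mu=\mu'=0$. This proves uniqueness. \qed

\subsection{Proof of Theorem \ref{T:class}}

The sufficiency statements follow from Proposition \ref{P:positive} and its uniqueness argument. For necessity, suppose that $M$ is not symmetrizable. By Remark \ref{r:swap}, we may assume that $\beta\gamma<0$, or that $\beta\equiv0$ and $\gamma\neq0$.

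Let $U$ and $V$ be linear isometries from Hilbert spaces $\X_0$ and $\Y_0$ into $\X$ and $\Y$. Given closed convex $f_0$ and $g_0$, set $f(Ux)=f_0(x)$ and $g(Vy)=g_0(y)$, with the value $+\infty$ outside the ranges. Then $\partial f(Ux)=U\partial f_0(x)+(\operatorname{ran}U)^\perp$, and similarly for $g$. The solutions of \eqref{S} are therefore exactly the images of the solutions for $f_0$, $g_0$ and the operator $V^*AU$.

The model \eqref{E:model} arises in this way from \eqref{E:model2}, by restricting the dual space to $H$. In view of Propositions \ref{P:origin} and \ref{P:tri}, it is enough to find $U$ and $V$ such that $V^*AU$ is the operator in \eqref{E:model2}, for some $\sigma>0$. We need $H=\ell^2$ for i), and $H=\R$ for ii).

For i), suppose that $A$ is not compact. There is $\sigma>0$ such that every closed subspace of finite codimension contains a unit vector $x$ with $\norm{Ax}\ge\sigma$. Otherwise, $A$ would be a norm limit of operators of finite rank. Inductively, choose an orthonormal sequence $(x_j)$ such that the $Ax_j$ are pairwise orthogonal and $\sigma_j:=\norm{Ax_j}\ge\sigma$. Put $y_j=Ax_j/\sigma_j$. Send the $j$-th basis vector of the coupled copy of $H$ to
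\[
x_{4j}\quad\hbox{under }U,\qquad\hbox{and to}\qquad\frac\sigma{\sigma_{4j}}\,y_{4j}+\Big(1-\frac{\sigma^2}{\sigma_{4j}^2}\Big)^{1/2}y_{4j+1}\quad\hbox{under }V.
\]
Send the remaining basis vectors to the $x_{4j+2}$ under $U$, and to the $y_{4j+3}$ under $V$. Then $V^*AU$ has the required form.

For ii), choose a unit vector $y_1$ with $\sigma:=\norm{A^*y_1}>0$. Complete $x_1=A^*y_1/\sigma$ to an orthonormal triple $x_1,x_2,x_3$. Choose orthonormal $y_2,y_3$ orthogonal to $y_1,Ax_1,Ax_2,Ax_3$. Then $\inner{Ax_i}{y_j}$ equals $\sigma$ if $i=j=1$, and vanishes otherwise. \qed

\subsection{Proof of Theorem \ref{T:M}}

Pass to the equivalent inner product defined by $\frac12(M+M^*)$. The inclusion keeps its form, with $M$ replaced by $I+N$ and $N^*=-N$. The operator $N$ is compact, or zero, exactly when $M-M^*$ is.

If $N=0$, uniqueness follows from monotonicity. If $N$ is compact, repeat the proof of Proposition \ref{P:positive} with $D=S=I$ and the Moreau envelope of $\phi$. The last term of \eqref{E:cauchy} becomes $C|\int_0^t\langle\dot d,Nd\rangle|$. Since $Nz_\mu$ converges uniformly along a sequence $\mu\to0$, existence follows.

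For the converses, let $\X$ and $\Y$ be orthogonal closed subspaces of $\mathcal Z$, on each of which the form $\inner{N\cdot}\cdot$ vanishes. Let $\phi(x+y)=f(x)+g(y)$ on $\X\oplus\Y$, and $\phi=+\infty$ elsewhere. The inclusion becomes \eqref{S} with $\alpha=\beta=\delta=1$, $\gamma=-1$ and $A^*=P_\X N|_\Y$, and without the terms $A^*y$ and $-Ax$. By Remark \ref{r:noK}, our counterexamples apply to this system.

If $N$ is not compact, choose unit vectors $y_j$ inductively, with $\inf_j\norm{Ny_j}>0$, and set $x_j=Ny_j/\norm{Ny_j}$. We require $y_j$ to be orthogonal to all the previous $x_i,y_i$, and to their images under $N$ and $N^2$. The closed spans of $(x_j)$ and $(y_j)$ have the properties above, and $A$ is not compact. The proof of Theorem \ref{T:class} i) then gives non-existence.

If $N\ne0$ and $\dim\mathcal Z\ge6$, take a unit vector $y_1$ with $Ny_1\neq0$, and set $x_1=Ny_1/\norm{Ny_1}$. Choose unit vectors $x_2\perp\{y_1,x_1,Nx_1\}$ and $x_3\perp\{y_1,x_1,x_2,Nx_1,Nx_2\}$. The spans of $\{x_1,x_2,x_3\}$ and $\{y_1\}$ give the model \eqref{E:model} with $H=\R$, and uniqueness fails. \qed

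\section{Consequences for the algorithm}\label{s:alg}

Without forward steps or errors, the algorithm of \cite{GMP} is
\begin{equation}\label{E:alg}
\begin{pmatrix}\alpha_kI&\beta_kA^*\\-\beta_kA&\delta_kI\end{pmatrix}(z_{k+1}-z_k)+\partial\phi(z_{k+1})+Kz_{k+1}\ni0,
\end{equation}
with positive parameters. Its iterates are always well defined.

\begin{remark}
Let $\gamma=-\beta<0$, and take $(\alpha_k,\beta_k,\delta_k)=h^{-1}(\alpha,\beta,\delta)(kh)$. Then \eqref{E:alg} is an implicit Euler scheme for \eqref{S} with step $h$. If $f,g\in\F_\theta$, any uniform limit of the piecewise linear interpolants, as $h\to0$, solves \eqref{S}. For the data and the generic initial points of Theorem \ref{T:generic} i), the interpolants therefore do not converge uniformly on any interval $[0,\tau]$, along any sequence $h\to0$.
\end{remark}

The Chambolle-Pock iteration is nonexpansive in the norm of its preconditioner. In contrast, \eqref{E:alg} can separate nearby initial points very quickly, and the worst case can be computed exactly. An exponential instability of a similar kind was found for Nesterov's method by Attia and Koren \cite{AK}.

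\begin{theorem}\label{T:alg}
Let $\delta_k=\alpha_k$, $\sigma>0$ and $n\ge1$. If $\norm A=\sigma$, any two sequences generated by \eqref{E:alg} satisfy
\[
\norm{z_n-z_n'}\le\norm{z_0-z_0'}\prod_{k=0}^{n-1}\sqrt{1+\frac{\sigma^2\beta_k^2}{\alpha_k^2}} .
\]
Equality holds, with $z_0\ne z_0'$, for some problem on $\R^3\times\R^3$ with $\norm A=\sigma$ that has a saddle point and polyhedral $f$ and $g$.
\end{theorem}

\begin{proof}
Write the iteration as
\[
\alpha_kz_{k+1}+(\beta_k+1)Kz_{k+1}+\partial\phi(z_{k+1})\ni(\alpha_kI+\beta_kK)z_k .
\]
The operator on the left is $\alpha_k$-strongly monotone, and $\norm{\alpha_kI+\beta_kK}^2=\alpha_k^2+\sigma^2\beta_k^2$. This proves the inequality.

For equality, let $\X=\Y=\R\times\mathbb C$ and $A(s,u)=(0,\sigma u)$. Starting from $s_0=1$ and $u_0\ne0$, define
\[
s_{k+1}=\frac{\alpha_ks_k}{1+\alpha_k},\qquad u_{k+1}=\Big(1+\frac{i\sigma\beta_k}{\alpha_k}\Big)u_k,\qquad\xi_{k+1}=-i\sigma(\beta_k+1)u_{k+1},
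\]
and set
\[
f(s,u)=\max\Big\{0,\ \max_{1\le j\le n}\Big(s_js-\tfrac12s_j^2+|\inner{\xi_j}u|\Big)\Big\},\qquad g(s,v)=f(s,-iv).
\]
Both functions are minimized at the origin, which is thus a saddle point. We have $\inner{\xi_k}{u_k}=0$. At $(s_k,\pm u_k)$, the $k$-th term of the maximum therefore equals $\frac12s_k^2$, while the $j$-th equals $\frac12s_k^2-\frac12(s_k-s_j)^2+\Oh(|u_0|^2)$. The $s_j$ are distinct, so the $k$-th term is the largest if $|u_0|$ is small. For $1\le k\le n$, this gives
\[
(s_k,\pm\xi_k)\in\partial f(s_k,\pm u_k)\qquad\hbox{and}\qquad(s_k,\pm i\xi_k)\in\partial g(s_k,\pm iu_k).
\]
On pairs of the form $(u,iu)$, the operator $K$ is multiplication by $i\sigma$. It follows that both sequences $z_k^\pm=\big((s_k,\pm u_k),(s_k,\pm iu_k)\big)$ satisfy \eqref{E:alg} for $k<n$. Their distance is $2\sqrt2\,|u_k|$, which gives equality.
\end{proof}

For instance, the parameters $\alpha_k=\delta_k=\norm A$ and $\beta_k=k+1$ give a primal-dual gap of order $1/k$, by \cite{GMP}. For these same parameters, a sufficiently small perturbation of the initial point can be amplified by more than $n!$ in $n$ iterations.

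\end{document}
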